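\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}

\title{The Price of Deep Learning by Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scattering transforms and spectrally normalized networks are stable because each of their layers is a contraction. We prove that this guarantee can have an exponential cost. If a distribution has the first $k$ moments of a Gaussian, the squared distance between their expected scattering transforms of depth $M$ is at most $Ck^{-1/7}\log(Mk)$ times the variance, for all dimensions, widths and weights. The same bound holds for general layerwise contractive networks. We derive an explicit classification problem in $\R^N$ that a $1$-Lipschitz ReLU network of polynomial size solves with a margin of order $\sqrt N$. A layerwise contractive network needs depth $\exp(cN^{1/7})$ to reach a fixed fraction of this margin, whatever its width. With polynomial size, it loses a factor of order $N^{1/3}/\log^2N$. No complexity assumption is used. The proof rests on a dimension-free approximation of smoothed nonnegative functions by squares of polynomials.
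\end{abstract}

\section{Introduction}

A classifier is robust when it keeps the classes far apart while having a small Lipschitz constant. This constant is hard to compute for a deep network, so it is usually controlled by making every layer a contraction. Mallat and Waldspurger \cite{MW} proposed such cascades, made of unitary operators and complex moduli, as a model of general deep networks. Learning then consists in choosing the contractions so as to preserve the distances between classes. The same principle is used for certified robustness and for the estimation of Wasserstein distances \cite{Anil,Wang}.

The basic question is whether anything is lost. Some activations and matrix norms restrict the functions that can be represented \cite{Anil,Neumayer}. For the Euclidean norm, however, Goujon \cite{Goujon} and Murari, Furuya and Sch\"onlieb \cite{Murari} recently proved that layerwise contractive networks approximate every contraction on compact sets, which settles a problem of \cite{Anil}. What remains is efficiency: if a small network is a contraction as a whole, can it be replaced by a small network that is a contraction layer by layer? Counting parameters does not decide this, because the count applies equally to both kinds of networks.

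This paper gives a negative answer, which persists if the width is unlimited and if the margin may shrink by a power of the dimension. Section \ref{sec:scat} shows that an expected scattering transform barely separates a Gaussian from a distribution having many of the same moments, unless it is extremely deep. Section \ref{sec:coupling} explains the mechanism. The layerwise proof of contraction remains valid for a signed coupling, under which two distant distributions appear to be close. Section \ref{sec:class} extends the bound to general certified networks, and describes two classes that only an unconstrained network separates efficiently. To our knowledge, this is the first superpolynomial separation between Euclidean $1$-Lipschitz networks and their layerwise counterparts.

{\bf Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or of the entries of a tensor, and a contraction is a $1$-Lipschitz map for this norm. We write $\Var(X)=E\|X-E(X)\|^2$ and $t_\pm=\max(\pm t,0)$. The modulus $|x|$ acts on each coordinate. The letters $c,C$ denote positive absolute constants, which may change from line to line.

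\section{Expected Scattering and Moments}
\label{sec:scat}

Let $X$ be a random vector in $\R^N$, and let $W_{m+1}$ be linear isometries from $\R^{N_m}$ into $\C^{N_{m+1}}$, with $N_0=N$. The expected scattering transform \cite{MW} is the sequence of means $E(X_m)$ of the layers
\[
X_0=X,\qquad X_{m+1}=|W_{m+1}(X_m-E(X_m))|~.
\]
It satisfies
\begin{equation}
\label{contr}
\sum_{m=0}^\infty\|E(X_m)-E(Y_m)\|^2\le E\|X-Y\|^2
\end{equation}
for every coupling of $X$ and $Y$ \cite[Theorem 2.1]{MW}. The best such bound is the squared quadratic Wasserstein distance. The aim of learning in \cite{MW} is to find operators that make the left side large when $X$ and $Y$ are different classes.

We say that $Y$ {\em matches $X$ to order $k$} if $E\,P(Y)=E\,P(X)$ for all polynomials $P$ of degree at most $k$. Wavelet scattering is known to discriminate processes that match to order $2$ \cite{Mallat,Bruna}. In high dimension, matching to a much higher order still does not make two distributions close. Section \ref{sec:class} gives an example where $k$ is proportional to $N$ and $E\|X-Y\|^2\ge c\,\Var(X)$ for every coupling.

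For $k\ge2$ and $p,M,r\ge1$ we define
\begin{equation}
\label{eta}
\eta_p(k,M,r)=\min\left\{\frac{p\log(Mk)}{k^{1/7}}~,~\frac{(p\log(Mrk))^4}{k^{2/3}}\right\}.
\end{equation}
The next theorem, proved in Appendix \ref{app:main}, bounds the scattering distance from moments alone.

\begin{theorem}
\label{th:scat}
Let $X$ be a Gaussian vector, with any mean and covariance, and let $Y$ match $X$ to order $k\ge2$. For all isometries $W_1,\dots,W_M$, with $r=N_1+\dots+N_M$ neurons,
\[
\sum_{m=0}^M\|E(X_m)-E(Y_m)\|^2\le C\,\eta_2(k,M,r)\,\Var(X)~.
\]
\end{theorem}

The first term of (\ref{eta}) depends neither on the dimension nor on the widths. It thus applies to wavelet networks, whose widths grow exponentially with $m$. Capturing a fixed fraction of the variance in the scattering distance requires a depth exponential in $k^{1/7}$. The second term is smaller for networks of moderate size.

The operators may be chosen with full knowledge of both distributions. The bound therefore holds for every learning algorithm, supervised or not, and for any number of examples. If several classes match the same Gaussian, the triangle inequality bounds all their mutual scattering distances.

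\section{Contraction of Signed Couplings}
\label{sec:coupling}

The proof of (\ref{contr}) uses the positivity of the coupling only one neuron at a time. For a real modulus, the loss of squared distance is
\[
(a-b)^2-(|a|-|b|)^2=4\,(a_+b_-+a_-b_+)~,
\]
where $a$ depends on $X$ and $b$ on $Y$. It is thus enough that products of a nonnegative function of $X$ by a nonnegative function of $Y$ have a nearly nonnegative mean. We construct a linear functional with this weaker property.

This strategy comes from lower bounds on the size of linear programs through nonnegative factorizations \cite{Yannakakis,KMR}, which Hertrich and Loho \cite{Hertrich} applied to monotone and input-convex networks. Our functional is a low degree truncation of a noisy coupling, as in the pseudo-calibration of \cite{Barak,Brown}.

Let $\gamma$ be the standard Gaussian measure on $\R^d$ and $\|\cdot\|_s$ the norm of $L^s(\gamma)$. If $f=\sum_nf_n$ is the Hermite decomposition of $f$ by degree, we write $T_zf=\sum_nz^nf_n$. We fix $0<\epsilon\le1/2$ and $\rho=\sqrt{1-\epsilon}$, so that
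\[
T_\rho f(x)=E\,f(\rho x+\sqrt\epsilon\,Z)\quad\mbox{with } Z\sim\gamma~.
\]
Let $\mu$ be a probability measure that matches $\gamma$ to order $k\ge2$, and $\|\cdot\|_\mu$ the norm of $L^2(\mu)$. Let $\Pi$ be the orthogonal projector of $L^2(\gamma)$ onto polynomials of degree at most $k/2$, and set
\[
Q=\Pi\,T_\rho~.
\]
The polynomial $Qf$ is defined everywhere, and it has the same mean and norm under $\mu$ and $\gamma$. Hence
\begin{equation}
\label{Q}
Q1=1,\qquad\int Qf\,d\mu=\int f\,d\gamma,\qquad\|Qf\|_\mu\le\|T_\rho f\|_2\le\|f\|_2~.
\end{equation}
The signed coupling assigns to a function $H(x,y)$ the value
\[
\Lambda(H)=\int\big(QH(\cdot,y)\big)(y)\,d\mu(y)~.
\]
For vector valued $u\in L^4(\gamma)$ and $v\in L^2(\mu)$, it replaces the mean-square distance by
\[
D(u,v)=\Lambda\big(\|u(x)-v(y)\|^2\big)=\|u\|_2^2+\|v\|_\mu^2-2\lb Qu,v\rb_\mu~.
\]
This quantity is additive over coordinates, and it is unchanged if the same linear isometry is applied to $u$ and $v$. With $\bar u=\int u\,d\gamma$ and $\bar v=\int v\,d\mu$, (\ref{Q}) gives
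\begin{equation}
\label{D}
D(u,v)\ge\|Qu-v\|_\mu^2\quad\mbox{and}\quad D(u,v)=D(u-\bar u,v-\bar v)+\|\bar u-\bar v\|^2~.
\end{equation}

The difficulty is to show that $Q$ nearly preserves positivity. Under $\gamma$ this is clear, since $Qf$ is close to $T_\rho f$. But $\mu$ may be singular with respect to $\gamma$, and we only know its moments. The following theorem writes the positivity of $T_\rho f$ in a form that moments can transfer. It is proved in Appendix \ref{app:square}.

\begin{theorem}
\label{th:square}
For any measurable $f:\R^d\to[0,1]$ and any $s\ge2$, there is a real polynomial $q$ such that
\[
\|T_\rho f-q^2\|_2\le5\,e^{-s}\quad\mbox{and}\quad\deg q\le C\,s^{11/2}\epsilon^{-3/2}~.
\]
\end{theorem}

Lee, Raghavendra and Steurer \cite{LRS} approximate densities of high entropy by low degree squares, against a given family of bounded tests. Here the approximation holds in norm, and the degree is polylogarithmic in the accuracy and independent of $d$. If $\deg q\le k/4$ then
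\begin{equation}
\label{pos}
\|(Qf)_-\|_\mu\le\|Qf-q^2\|_\mu=\|\Pi(T_\rho f-q^2)\|_2\le5\,e^{-s}~.
\end{equation}
Appendix \ref{app:gate} derives that any contraction of a few variables nearly contracts $D$.

\begin{proposition}
\label{prop:gate}
There is an absolute constant $C_1$ with the following property. Let $\sigma$ be a contraction from $\R^p$ to a Euclidean space, with $\sigma(0)=0$. Let $R\ge2$ satisfy
\begin{equation}
\label{cond}
k\ge C_1\,(p\log R)^{11/2}\,\epsilon^{-3/2}~.
\end{equation}
For all $u\in L^4(\gamma)$ and $v\in L^2(\mu)$ with values in $\R^p$,
\[
D(\sigma(u),\sigma(v))\le D(u,v)+24\min\left\{\frac{\|u\|_2^2+\|v\|_\mu^2}{R^{\epsilon/2}}~,~\frac{\|u\|_4^2+\|v\|_\mu^2}{R}\right\}.
\]
\end{proposition}

The first error is proportional to the energy of the neuron. These energies have a bounded sum over a layer, which is why the width disappears from Theorem \ref{th:scat}.

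\section{Certified Classification}
\label{sec:class}

We now consider networks that act on a single input. The loss of a contraction $\sigma$ is
\[
\ell_\sigma(a,b)=\|a-b\|^2-\|\sigma(a)-\sigma(b)\|^2\ge0~.
\]
We say that a map $F$ on $\R^N$ has a {\em certificate of order $p$, depth $M$ and size $r$} if there are maps $u_n:\R^N\to\R^p$ and contractions $\sigma_n$ defined on $\R^p$ such that for all $x,y$
\begin{gather}
\label{cert}
\|x-y\|^2-\|F(x)-F(y)\|^2=\sum_{n=1}^r\ell_{\sigma_n}(u_n(x),u_n(y))~,\\
\label{depth}
\sum_{n=1}^r\|u_n(x)-u_n(y)\|^2\le M\,\|x-y\|^2~.
\end{gather}
Such a map is a contraction, and depths and sizes add under composition. A squared increment $\|u(x)-u(y)\|^2$ is a sum of losses with $\sigma_n=0$, one for each coordinate of $u$.

This definition covers the usual architectures. Consider a layer $x\mapsto\sigma(Wx+b)$, where $W$ has operator norm at most $1$ and $\sigma$ applies arbitrary contractions to disjoint groups of $p$ coordinates. It has a certificate of depth $1$, whose maps $u_n$ are the groups of $Wx+b$ and the coordinates of $(Id-W^*W)^{1/2}x$. With $p\le2$, this includes ReLU, $1$-Lipschitz splines, the complex modulus and the MaxMin activation of \cite{Anil}. Sorting and $\bf l^2$ pooling of large groups are cascades of such layers.

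The averaged scattering of \cite{MW} iterates $x_{m+1}=|W_{m+1}(Id-A_m)x_m|$, where the $A_m$ are orthogonal projectors. Its output $\{A_mx_m\}_{m\le M}$ has a certificate of order $2$ and depth $M+1$, given by the inputs of the moduli and by $(Id-A_M)x_M$.

Wang and Manchester \cite{Wang} parametrize the networks certified by the semidefinite program of \cite{Fazlyab} with layers $\sqrt2A^*\varphi(\sqrt2Bx+b)$. Here $AA^*+BB^*=Id$, and $\varphi$ acts on each coordinate with slopes in $[0,1]$. If $a$ is the increment of $x$ and $e$ the increment of $\varphi$, then
\[
\|a\|^2-2\|A^*e\|^2=\|a-\sqrt2B^*e\|^2+\big(\|Ba\|^2-\|Ba-\sqrt2e\|^2\big)~.
\]
Since $t\mapsto t-\sqrt2\varphi(\sqrt2t+b)$ contracts each coordinate, this is a certificate of order $1$ and depth $2$.

The next theorem shows that each of these networks acts like a single polynomial on all the distributions that match a given Gaussian. Its proof is also in Appendix \ref{app:main}.

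\begin{theorem}
\label{th:cert}
Let $X$ be a Gaussian vector, let $k\ge2$, and let $F$ have a certificate of order $p$, depth $M$ and size $r$. There is a polynomial map $P$ of degree at most $k/2$, with $E\,P(X)=E\,F(X)$ and $\Var\,P(X)\le\Var\,F(X)$, such that every $Y$ matching $X$ to order $k$ satisfies
\[
\|E\,F(Y)-E\,F(X)\|^2\le E\|F(Y)-P(Y)\|^2\le C\,\eta_p(k,M,r)\,\Var(X)~.
\]
\end{theorem}

This is an analogue for contractive networks of Braverman's theorem that bounded independence fools constant depth circuits \cite{Braverman}. It has consequences for classification because an error correcting code can match many moments and still be recognized in the presence of noise. Let $Y$ be a Gaussian white noise whose signs are replaced by a random word of a suitable code. Appendix \ref{app:code} specifies the code and proves the following separation.

\begin{theorem}
\label{th:sep}
Let $X$ be a standard Gaussian vector of $\R^N$. For infinitely many $N$, there is a random vector $Y$ with the following properties.
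\begin{enumerate}
\item[(i)] A ReLU network with at most $N^C$ neurons computes a contraction $f:\R^N\to\R$ such that $f(X)=0$ and $f(Y)\ge c\sqrt N$, each with probability at least $1-e^{-cN}$.
\item[(ii)] Let $F:\R^N\to\R$ have a certificate of order $2$, depth $M$ and size $r$, and let $\kappa>0$. If $F(X)\le0$ and $F(Y)\ge\sqrt N/\kappa$, each with probability at least $1/2$, then
\begin{equation}
\label{lower}
\log(MN)\ge c\,\frac{N^{1/7}}{\kappa^2}\quad\mbox{and}\quad\log(MrN)\ge c\,\frac{N^{1/6}}{\sqrt\kappa}~.
\end{equation}
\item[(iii)] If an expected scattering with $M$ layers and $r$ neurons satisfies $\sum_{m\le M}\|E(X_m)-E(Y_m)\|^2\ge N/\kappa^2$, then (\ref{lower}) also holds.
\end{enumerate}
\end{theorem}

Both $X$ and $Y$ have a norm close to $\sqrt N$, so the margin in (i) has the largest possible order. By \cite{Goujon}, contractive networks approximate $f$ on compact sets. The obstruction in (ii) thus concerns only their depth and size.

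The theorem also applies to networks with unconstrained weights, after normalizing each matrix. Any ReLU network of polynomial size that separates the two classes as well as $f$ does has a product of spectral norms at least of order $N^{1/3}/\log^2N$, although $f$ has Lipschitz constant $1$. No reparametrization or retraining removes this gap.

\section{Conclusion}

Layerwise contractions approximate every contraction, but they are not an efficient model of stable deep networks. Among distributions that match a Gaussian, they can only create a large distance with a depth exponential in a power of the number of matched moments. A small unconstrained network can do so while remaining $1$-Lipschitz.

These bounds concern margins, and do not forbid a correct classification with a small margin. We do not know the optimal exponents in (\ref{eta}), nor whether the result extends to non-linearities that act on all coordinates at once and have no certificate of small order.

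\appendix

\section{Proof of Theorem \ref{th:square}}
\label{app:square}

We use the Gaussian Poincar\'e inequality and Nelson's hypercontractivity \cite[Chapter 11]{ODonnell}. The latter gives
\begin{equation}
\label{hyper}
\|T_\rho g\|_2\le\|g\|_{1+\rho^2}\quad\mbox{and}\quad\|g_n\|_s\le(s-1)^{n/2}\|g_n\|_2
\end{equation}
for $s\ge2$ and any Hermite component $g_n$ of degree $n$.

We shall approximate $g=(T_\rho f+e^{-s})^{1/2}$, which is smooth and bounded by $\sqrt2$. The first lemma controls its derivative tensors, and the second converts this regularity into a polynomial approximation.

\begin{lemma}
\label{lem:der}
With $t=\frac18\sqrt{\epsilon/s}$, we have $\|\nabla^mg(x)\|\le\sqrt2\,m!\,t^{-m}$ for all $x$ and all $m\ge1$.
\end{lemma}

\begin{lemma}
\label{lem:jackson}
There is an absolute constant $0<c_0\le1/9$ such that, for any real smooth $g$ bounded together with each of its derivatives, any integers $m,K\ge1$ and any $0<\tau\le c_0$,
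\[
\min_{\deg q\le K}\|g-q\|_4\le(3\tau)^m\|\nabla^mg\|_\infty+2^me^{-c_0K\tau^3}\|g\|_\infty~.
\]
\end{lemma}

Take $m=\lceil s\rceil+1$, $\tau=c_0t/m$ and $K=\lceil2m/(c_0\tau^3)\rceil$. Both terms of Lemma \ref{lem:jackson} are at most $\sqrt2\,3^{-m}\le e^{-s}/2$. We obtain a polynomial with $\|g-q\|_4\le e^{-s}$, of degree at most $K\le Cm^4t^{-3}\le Cs^{11/2}\epsilon^{-3/2}$. The theorem follows, since
\[
\|T_\rho f-q^2\|_2\le e^{-s}+\|g-q\|_4\,\|g+q\|_4\le(2+2\sqrt2)\,e^{-s}\le5\,e^{-s}~.
\]

\paragraph{Proof of Lemma \ref{lem:der}.}
The first step is the standard level-$j$ inequality \cite{ODonnell}. Let $h=g^2$, and let $A$ be a symmetric tensor of order $j\ge1$ with $\|A\|=1$. Differentiating the Gaussian kernel gives
\[
\lb A,\nabla^jh(x)\rb=(\rho/\sqrt\epsilon)^j\,E\big(f(\rho x+\sqrt\epsilon Z)\,H_A(Z)\big)~,
\]
where $H_A(z)=(-1)^je^{\|z\|^2/2}\lb A,\nabla^j\rb e^{-\|z\|^2/2}$ is a Hermite polynomial of degree $j$ with $\|H_A\|_2=\sqrt{j!}$. Since $0\le f\le1$, H\"older's inequality and (\ref{hyper}) imply
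\[
\|\nabla^jh(x)\|\le(s/\epsilon)^{j/2}\sqrt{j!}\;(T_\rho f(x))^{1-1/s}\le e\,(s/\epsilon)^{j/2}\sqrt{j!}\;h(x)~.
\]
The last inequality holds because $T_\rho f\le h$ and $h^{-1/s}\le e$.

To a formal series $\sum_j\lb A_j,y^{\otimes j}\rb$ with symmetric coefficients, we associate the norm $\sum_jt^j\|A_j\|$. It is submultiplicative, because the symmetrization of tensors is an orthogonal projector. The Taylor series $v$ of $y\mapsto h(x+y)/h(x)-1$ has norm at most $e\sum_{j\ge1}8^{-j}<1/2$. The Taylor series of $g(x+y)/g(x)-1$ is $\sum_{l\ge1}\binom{1/2}{l}v^l$, so its norm is at most $1$. Its term of order $m$ gives $t^m\|\nabla^mg(x)\|/m!\le g(x)\le\sqrt2$.

\paragraph{Proof of Lemma \ref{lem:jackson}.}
By duality, it is sufficient to bound $\int\phi\,g\,d\gamma$ when $\|\phi\|_{4/3}\le1$ and $\phi$ is orthogonal to all polynomials of degree at most $K$. We define
\[
\psi(z)=\int\phi\;T_zg\,d\gamma~.
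\]
We first prove that $\psi$ is small on a disc close to $1$, and then extrapolate to $\psi(1)$. The first part follows the complex analytic approach to heat smoothing of \cite{Mendel,Eskenazis}.

In the sector $|\arg w|\le\pi/3$, the operator $T_{e^{-w}}$ is a contraction of $L^4(\gamma)$. This is classical \cite{Epperson}, and can be checked as follows. If $G$ is a polynomial and $G_\lambda=T_{e^{-\lambda w}}G$, a Gaussian integration by parts gives
\[
\frac d{d\lambda}\|G_\lambda\|_4^4=-4\,\re\Big(w\int\Big(2|G_\lambda|^2\|\nabla G_\lambda\|^2+\overline{G_\lambda}^{\,2}\sum_i(\partial_iG_\lambda)^2\Big)d\gamma\Big)\le0~,
\]
because $2\,\re w\ge|w|$. Polynomials are dense in $L^4(\gamma)$. Hence $\psi(e^{-w})$ is a uniform limit of entire functions on the closed sector, and it is bounded there by $\|g\|_\infty$.

On the arc $|w|=3$ of this sector we have $\sqrt3\,|e^{-w}|\le\sqrt3\,e^{-3/2}<1/2$. The orthogonality of $\phi$ and (\ref{hyper}) then give
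\[
|\psi(e^{-w})|\le\sum_{n>K}|e^{-w}|^n\,3^{n/2}\|g_n\|_2\le2^{-K}\|g\|_\infty~.
\]
On the two boundary rays, $\re(w^{3/2})=0$. The maximum principle applied to $2^{K(w/3)^{3/2}}\psi(e^{-w})$ proves that
\[
|\psi(e^{-w})|\le2^{-K\,\re((w/3)^{3/2})}\,\|g\|_\infty\quad\mbox{for }|w|\le3,~|\arg w|\le\pi/3~.
\]
Let $z_0=1-\tau^2$. If $|z-z_0|\le\tau^2/2$, then $|\arg(1-z)|\le\pi/6$ and $\tau^2/2\le|1-z|\le3\tau^2/2$. For $c_0$ small enough, $w=-\log z$ satisfies $|\arg w|\le\pi/4$ and $\tau^2/4\le|w|\le3$, and thus $|\psi(z)|\le e^{-c_0K\tau^3}\|g\|_\infty$. Cauchy's estimates on this disc yield
\begin{equation}
\label{cauchy}
\sum_{j<m}\frac{\tau^{2j}}{j!}|\psi^{(j)}(z_0)|\le2^me^{-c_0K\tau^3}\|g\|_\infty~.
\end{equation}

For the extrapolation, write $Z=\sqrt{z_0}\,\xi+\tau\zeta$, where $\xi$ and $\zeta$ are independent with law $\gamma$. Let $G_j$ be the Hermite component of degree $j$ of $g(Z)$ in the variable $\zeta$, for fixed $\xi$. Then
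\[
E\Big(\sum_j\omega^jG_j\,\Big|\,Z\Big)=T_{z_0+\omega\tau^2}\,g(Z)\quad\mbox{for }|\omega|<1~.
\]
This is a direct computation for $g(x)=e^{\lb a,x\rb-\|a\|^2/2}$, and it extends to $L^2(\gamma)$ by linearity and density. We identify the powers of $\omega$ and set $\Delta=g(Z)-\sum_{j<m}G_j$, which gives
\begin{equation}
\label{extra}
\psi(1)=\sum_{j<m}\frac{\tau^{2j}}{j!}\psi^{(j)}(z_0)+E\big(\phi(Z)\,\Delta\big)~.
\end{equation}

If $H$ is a tensor valued function of mean zero, the Poincar\'e inequality applied to $\|H\|^2$ and to $H$ shows that
\[
\|H\|_4^4=\Var(\|H\|^2)+\|H\|_2^4\le4\|H\|_4^2\,\|\nabla H\|_4^2+\|\nabla H\|_4^4~,
\]
so $\|H\|_4\le3\|\nabla H\|_4$. For fixed $\xi$, the tensors $\nabla_\zeta^j\Delta$ have mean zero if $j<m$, and $\nabla_\zeta^m\Delta=\tau^m\nabla^mg(Z)$. Applying the last inequality $m$ times gives $\|\Delta\|_4\le(3\tau)^m\|\nabla^mg\|_\infty$. Together with (\ref{cauchy}) and (\ref{extra}), this proves the lemma.

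\section{Proof of Proposition \ref{prop:gate}}
\label{app:gate}

Set $s=9p\log R$. We choose $C_1$ so that (\ref{cond}) and Theorem \ref{th:square} imply (\ref{pos}) for every measurable $f$ with values in $[0,1]$. Suppose first that $\|u\|_2\le1$ and $\|v\|_\mu\le1$. We need a lower bound on
\begin{align*}
J(u)&=D(u,v)-D(\sigma(u),\sigma(v))\\
&=\int\ell_\sigma(u,0)\,d\gamma+\int\ell_\sigma(0,v)\,d\mu-2\lb Qu,v\rb_\mu+2\lb Q\sigma(u),\sigma(v)\rb_\mu~.
\end{align*}

We begin by truncating $u$. Let $u'=u\,1_{\|u\|\le R}$ and $\theta=\|u-u'\|_{2-\epsilon}$. Replacing $u$ by $u'$ does not increase the first integral. The first inequality of (\ref{hyper}) holds for vector valued functions because $T_\rho$ is positive. With (\ref{Q}), it bounds both $\|Q(u-u')\|_\mu$ and $\|Q(\sigma(u)-\sigma(u'))\|_\mu$ by $\theta$. Hence
\[
J(u)\ge J(u')-4\theta~.
\]

We then quantize $u'$. The ball of radius $R$ in $\R^p$ contains a $1/R$-net $\{a_j\}_{j\le n}$ with $n\le(3R^2)^p$. Let $u''$ be the point of the net nearest to $u'$, with ties broken by the index. Since $\|u'-u''\|\le1/R$, the first integral changes by at most $6/R$, and each of the last two terms by at most $2/R$. Thus
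\[
J(u')\ge J(u'')-10/R~.
\]

Let $\pi_j=Q1_{u''=a_j}$. By (\ref{Q}), $\sum_j\pi_j=1$ and
\[
J(u'')=\int\sum_j\pi_j\;\ell_\sigma(a_j,v)\,d\mu~.
\]
The function $\nu=\sum_j(\pi_j)_-$ satisfies $\|\nu\|_\mu\le5ne^{-s}$, by (\ref{pos}). The weights $\tilde\pi_j=(\pi_j)_+/(1+\nu)$ are nonnegative, sum to $1$, and satisfy $\sum_j|\pi_j-\tilde\pi_j|\le2\nu$. Since $\ell_\sigma\ge0$,
\[
\sum_j\pi_j\,\ell_\sigma(a_j,v)\ge\sum_j(\pi_j-\tilde\pi_j)\big(\ell_\sigma(a_j,v)-\ell_\sigma(0,v)\big)\ge-2\nu\,(R^2+4R\|v\|)~.
\]
We integrate with the Cauchy-Schwarz inequality and use $R^2+4R\le3R^2\le R^4$:
\[
J(u'')\ge-10\,(3R^2)^{p+1}R^{-9p}\ge-10/R~.
\]
We have proved that $J(u)\ge-4\theta-20/R$.

Now $\theta^{2-\epsilon}\le R^{-\epsilon}\|u\|_2^2$, so $\theta\le R^{-\epsilon/2}$ and $J(u)\ge-24R^{-\epsilon/2}$. If moreover $\|u\|_4\le1$, then $\theta\le\|u-u'\|_2\le1/R$ and $J(u)\ge-24/R$. For general $u$ and $v$, we apply these two bounds to $u/\lambda$, $v/\lambda$ and the contraction $\sigma(\lambda\,\cdot)/\lambda$, with $\lambda^2=\|u\|_2^2+\|v\|_\mu^2$ and $\lambda^2=\|u\|_4^2+\|v\|_\mu^2$ respectively.

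\section{Proof of Theorems \ref{th:scat} and \ref{th:cert}}
\label{app:main}

Let $V=\Var(X)$, which we may suppose positive. Write $X=a+SZ$, where $S$ is an injective matrix and $Z\sim\gamma$. Since $Y$ has the mean and covariance of $X$, we also have $Y=a+SZ'$, and the law $\mu$ of $Z'$ matches $\gamma$ to order $k$. The map $\Phi(z)=a+Sz$ satisfies $Q\Phi(z)=a+\rho Sz$, so
\begin{equation}
\label{input}
D(\Phi,\Phi)=2(1-\rho)V\le2\epsilon V~.
\end{equation}
We shall also use $E\|SZ\|^4\le3V^2$.

Let $\eta=\eta_p(k,M,r)$ and $\epsilon=C_2\,\eta$. We take $R=(Mk)^{2/\epsilon}$ if the minimum in (\ref{eta}) is its first term, and $R=Mrk$ otherwise. In these two cases, (\ref{cond}) becomes
\[
C_2^7\,(p\log(Mk))^7\ge C_1(2p\log(Mk))^{11/2}\quad\mbox{and}\quad C_2^{3/2}(p\log R)^6\ge C_1(p\log R)^{11/2}~.
\]
Both hold if the absolute constant $C_2$ is large enough. Note also that $1/k\le C\eta$.

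If $\epsilon>1/2$, we take $X$ and $Y$ independent, so that $E\|X-Y\|^2=2V\le4C_2\eta V$. Theorem \ref{th:scat} then follows from (\ref{contr}), and Theorem \ref{th:cert} holds with the constant polynomial $P=E\,F(X)$. We now suppose that $\epsilon\le1/2$.

\paragraph{Expected scattering.}
Here $p=2$. Write $X_m=f_m(Z)$ and $Y_m=g_m(Z')$, so that $f_0=g_0=\Phi$, and set
\[
u_m=W_{m+1}(f_m-E(X_m)),\qquad v_m=W_{m+1}(g_m-E(Y_m))~.
\]
Since $X_m$ is a contraction of $X$ and $Y_m$ is a contraction of $Y$, we have $\|u_m\|_2^2\le V$ and $\|v_m\|_\mu^2\le V$. Moreover $\|u_m(z)\|\le\|Sz\|+\sqrt V$, which gives $\|u_m\|_4^2\le6V$. By (\ref{D}),
\[
D(u_m,v_m)=D(f_m,g_m)-\|E(X_m)-E(Y_m)\|^2~.
\]
We apply Proposition \ref{prop:gate} to the modulus of each complex coordinate, and sum over coordinates:
\[
D(f_{m+1},g_{m+1})\le D(u_m,v_m)+V\min\{48R^{-\epsilon/2},\,168N_{m+1}/R\}~.
\]
At the last layer, (\ref{D}) gives $D(f_M,g_M)\ge\|E(X_M)-E(Y_M)\|^2$. Summing over $m<M$ and inserting (\ref{input}) and the value of $R$, we obtain
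\[
\sum_{m=0}^M\|E(X_m)-E(Y_m)\|^2\le2\epsilon V+V\min\{48MR^{-\epsilon/2},\,168r/R\}\le\Big(2\epsilon+\frac{168}k\Big)V~.
\]
This proves Theorem \ref{th:scat}.

\paragraph{Certified networks.}
Conditions (\ref{cert}) and (\ref{depth}) involve only increments. After translations, we can thus suppose that $u_n(a)=0$ and $\sigma_n(0)=0$. Let $w_n=u_n\circ\Phi$. By (\ref{depth}), $\sum_n\|w_n(z)\|^2\le M\|Sz\|^2$, and hence
\[
\sum_n\big(\|w_n\|_2^2+\|w_n\|_\mu^2\big)\le2MV\quad\mbox{and}\quad\|w_n\|_4^2+\|w_n\|_\mu^2\le3MV~.
\]
We compose (\ref{cert}) with $\Phi$ and apply the linear functional $\Lambda$. With $G=F\circ\Phi$, Proposition \ref{prop:gate} gives
\begin{align*}
D(G,G)&=D(\Phi,\Phi)+\sum_{n=1}^r\Big(D(\sigma_n(w_n),\sigma_n(w_n))-D(w_n,w_n)\Big)\\
&\le2\epsilon V+V\min\{48MR^{-\epsilon/2},\,72Mr/R\}\le\Big(2\epsilon+\frac{72}k\Big)V~.
\end{align*}
Since $S$ is injective, $QG=P\circ\Phi$ for a polynomial map $P$ of degree at most $k/2$, which does not depend on $Y$. Under $\gamma$, the operator $Q$ preserves the mean and does not increase the variance. By (\ref{D}), $E\|F(Y)-P(Y)\|^2\le D(G,G)\le C\eta V$. Finally $E\,P(Y)=E\,P(X)=E\,F(X)$, so the remaining inequality of Theorem \ref{th:cert} is Jensen's inequality.

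\section{Proof of Theorem \ref{th:sep}}
\label{app:code}

We use three known facts on algebraic geometry codes. Over $\mathbb F_{64}$, there are explicit curves of arbitrarily large genus $g$ with more than $6g$ rational points \cite{Garcia}. The evaluation code at $n$ points, for a divisor of degree $l$ with $2g-2<l<n$, has distance at least $n-l$ and dual distance at least $l-2g+2$ \cite[Chapter 2]{Stichtenoth}. It is decoded up to $\lfloor(n-l-1-g)/2\rfloor$ errors by solving linear systems, and hence by a Boolean circuit of polynomial size \cite{SV}.

Take $n=6g$ and $l=3g$. We expand each symbol into $6$ bits, written as signs, and obtain a code $\mathcal C\subset\{-1,1\}^N$ with $N=36g$. By the bound on the dual distance, any $g$ coordinates of a uniform codeword are independent uniform signs. For $g\ge10$, the decoder corrects $g-1\ge\delta N$ errors, where $\delta=1/40$. We can assume that it always returns a codeword, by checking the parity equations and returning a fixed codeword if they fail.

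Let $\Omega$ be uniform in $\mathcal C$ and independent of $X$. We define
\[
Y(i)=\Omega(i)\,|X(i)|\quad\mbox{for }1\le i\le N~.
\]
Any $g$ coordinates of $Y$ are independent standard Gaussian variables, so $Y$ matches $X$ to order $k=N/36$.

\paragraph{The classifier.}
Let $\tau=\delta/8$ and $\chi(t)=\min(\tau,(\tau-t)_+)$. We set
\[
\Psi(x,\omega)=\sum_i\chi\big(\omega(i)x(i)\big),\qquad f(x)=\frac1{\sqrt N}\Big(\frac{\tau\delta N}2-\min_{\omega\in\mathcal C}\Psi(x,\omega)\Big)_+~.
\]
Each $\Psi(\cdot,\omega)$ is $\sqrt N$-Lipschitz, so $f$ is a contraction.

If $f(X)>0$, the signs of $X$ are within Hamming distance $\delta N/2$ of $\mathcal C$. The balls of radius $\delta N$ around the codewords are disjoint. The probability of this event is therefore at most the ratio of the volumes of balls of radii $\delta N/2$ and $\delta N$, which is below $e^{-cN}$ for large $N$.

On the other hand, $\Psi(Y,\Omega)\le\tau\,\#\{i:|X(i)|<\tau\}$ and $\PP(|X(i)|<\tau)<\delta/8$. By Hoeffding's inequality, $\Psi(Y,\Omega)\le\tau\delta N/4$ with probability at least $1-e^{-cN}$. In that case $f(Y)\ge\tau\delta\sqrt N/4$.

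\paragraph{Its implementation.}
Choose $N+1$ disjoint open intervals $I_j\subset(0,\tau/2)$. For each $j$, we apply to all coordinates of $x$ the ramp that increases linearly from $0$ to $1$ on $I_j$, and get $b\in[0,1]^N$. We run the decoder on $b$, with the gates AND and NOT replaced by $\min(t,t')$ and $1-t$. Mapping its outputs by $t\mapsto2t-1$ gives $\omega\in[-1,1]^N$. We then compute
\[
\Psi_j(x)=\sum_i\min\big\{\chi(x(i))+1-\omega(i),\ \chi(-x(i))+1+\omega(i)\big\}+2N\sum_i\min\{b(i),1-b(i)\}~.
\]
This uses a polynomial number of affine maps and minima, and thus of ReLU neurons. If $b$ is Boolean, then $\omega\in\mathcal C$ and $\Psi_j(x)=\Psi(x,\omega)$.

In general, let $b^*$ be a Boolean vector nearest to $b$, and $\omega^*$ the codeword decoded from it. The gates are $1$-Lipschitz for the sup norm, so $\|\omega-\omega^*\|_\infty\le2\|b-b^*\|_\infty$. The first sum is then at least $\Psi(x,\omega^*)-2N\|b-b^*\|_\infty$, and the second term compensates for this error. Hence $\Psi_j(x)\ge\min_{\mathcal C}\Psi(x,\cdot)$ for every $j$.

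Suppose that $f(x)>0$, and let $\omega_0$ be a minimizing codeword. Since $\chi(t)\ge\tau/2$ for $t\le\tau/2$, fewer than $\delta N$ coordinates satisfy $\omega_0(i)x(i)\le\tau/2$. At least one interval $I_j$ contains no coordinate of $x$. For this $j$, the vector $b$ is Boolean and is decoded as $\omega_0$, so $\Psi_j(x)=\Psi(x,\omega_0)$. It follows that for all $x$
\[
f(x)=\frac1{\sqrt N}\Big(\frac{\tau\delta N}2-\min_j\Psi_j(x)\Big)_+~,
\]
which proves (i).

\paragraph{The lower bounds.}
Let $\eta=\eta_2(k,M,r)$. Under the hypothesis of (iii), Theorem \ref{th:scat} gives $\kappa^{-2}\le C\eta$. Since $k=N/36$, the two terms of (\ref{eta}) give the two inequalities of (\ref{lower}).

Under the hypothesis of (ii), let $\bar F=E\,F(X)$. The Poincar\'e inequality gives $\Var\,F(X)\le1$. Since $\PP(F(X)\le0)\ge1/2$, this forces $\bar F\le\sqrt2$. The polynomial of Theorem \ref{th:cert} satisfies $E|P(Y)-\bar F|^2=\Var\,P(X)\le1$, so
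\[
\big(E|F(Y)-\bar F|^2\big)^{1/2}\le1+\sqrt{C\eta N}~.
\]
Since $\PP(F(Y)\ge\sqrt N/\kappa)\ge1/2$, we derive that $\sqrt N/\kappa\le\sqrt2\,(2+\sqrt{C\eta N})$. But $\eta N\ge c$, so again $\kappa^{-2}\le C\eta$, which proves (\ref{lower}).

\end{document}
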